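# Rapid Mixing of Several Markov Chains for Coulomb Gases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov chains for sampling a gas of $N$ positive and negative unit charges. The interaction is both attractive and repulsive, and it is not integrable at infinity. We treat the neutral planar gas of point charges at every inverse temperature $\beta<2$, which is the whole range in which that gas exists. We also treat the three-dimensional gas with a standard short-distance softening, at all densities, above a temperature that does not depend on the density. We prove that (i) in both models, a chain that resamples one charge of each sign mixes in $O(N^2\log N)$ steps from independent uniform positions; (ii) the single-particle global-move Metropolis chain mixes in polynomial time, from any start in three dimensions and on a polynomially fine grid in the plane; (iii) for the neutral periodic three-dimensional gas, local moves mix in polynomial time from a warm start; and (iv) a Metropolis chain for hard-core lattice ions with the exact $1/r$ interaction mixes rapidly at high temperature and fugacity at most $1/3$. The proofs regard the negative charges as holes in a sea of positive ones. This shows that the law of each species is described by a Lorentzian polynomial.

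## 1 Introduction

Kannan, Mahoney and Montenegro [14] proved that the global-move Metropolis chain for hard spheres mixes rapidly at low density. They asked for results at higher densities and for energy functions with both attractive and repulsive terms, and they explained why their coupling fails for such energies. We take up both questions for the Coulomb interaction. This is the basic interaction in simulations of plasmas and electrolytes. Since it is not integrable, the total influence of one particle on the others diverges with the volume, however small the density.

Recent mixing results for continuum gases concern repulsive pair energies $g$ for which $1-e^{-g}$ is integrable [11,16]. The quasipolynomial algorithms of [13] allow attraction but require finite range. The closest criterion to ours is that of Kondratiev, Kuna and Ohlerich [15], developed in [11], with a discrete counterpart in [7]. It gives a spectral gap when the kernel $1-e^{-g}$ is close enough to being positive definite. That criterion fails for charges $q,q'=\pm1$. On functions that ignore the sign of the charge, the kernel $1-e^{-qq'g}$ acts as $1-\cosh g$. This is negative, and in three dimensions it decays only like $r^{-2}$.

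For a single species in the plane, the discrete gas with $\beta\le2$ is a power of a determinantal measure and is covered by Anari, Liu, Oveis Gharan and Vinzant [2]. Continuous determinantal processes are treated in [18]. The Poincaré inequality of [4] for a planar one-species gas is for a fixed number of particles. The log-Sobolev inequality of [3] concerns the massive sine-Gordon field rather than the particles. We know of no earlier polynomial mixing bound for a Coulomb gas with charges of both signs at fixed density and temperature.

Our main result, Theorem 2, needs only one hypothesis: the Boltzmann factor $e^{-g}$ of two like charges is a kernel of negative type. It holds for all particle numbers and all external potentials, with a sharp constant. Figure 1 lists the consequences. There $V$ is the volume or the number of sites, and the temperature restrictions are those of Lemma 1 and Theorem 7.

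| Model | Move | Start | Steps |
|---|---|---|---|
| Planar ($\beta<2$), or softened 3-d | two particles, heat bath | independent uniform | $O(N^2\log N)$, Cor. 1 |
| Softened 3-d | one particle, global | any | $O(VN^5\log^4(NV))$, Thm. 4 |
| Planar ($\beta<2$), fine grid | one particle, global | any distinct sites | $\mathrm{poly}(N)$, Thm. 5 |
| Softened 3-d, neutral, periodic | one particle, local | warm | $N^2V^{2/3}(NV)^{o(1)}$, Thm. 6 |
| Hard-core lattice ions | charge transfer | any | $O(V^2\log V)$, Thm. 7 |

**Fig. 1.** Summary of our rapid mixing results.

The idea is to fill a large set of sites with positive charges and to record the negative charges as vacancies. The missing background only changes the external potential. All particles now repel, and the theory of Lorentzian polynomials [2,6,8] applies. The filled sites can then be summed out without losing the Lorentzian property. Complementation of this kind is familiar for determinantal processes [5] and for minors of matrices [19]. Two-element moves with quadratic relaxation time appear in [1]. The new point is that complementation works for every kernel of negative type, with no determinant present.

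Section 2 gives background. Sections 3, 4 and 5 treat two-particle, single-particle global and single-particle local moves. Section 6 treats hard-core lattice ions, and Section 7 describes what remains open.

## 2 Background and Preliminaries

### 2.1 Background on Coulomb Gases

Let $\Lambda$ be a standard Borel space with probability measures $\mu$ and $\nu$. Let $A=e^{-g}:\Lambda^2\to[0,\infty)$ be symmetric, measurable, and positive $\mu\otimes\nu$-almost everywhere. A configuration $z=(x_1,\dots,x_n;y_1,\dots,y_m)$ has $n$ charges $q_j=1$ and $m$ charges $q_j=-1$, and $N=n+m$. The Boltzmann distribution is

$$
\pi(dz)=\frac1Z\,W(z)\,\mu^n(dx)\,\nu^m(dy),\qquad W(z)=\prod_{j<l}A(z_j,z_l)^{q_jq_l}, \tag{1}
$$

where we assume $0<Z<\infty$. External potentials are absorbed into $\mu$ and $\nu$. Particles of the same sign are indistinguishable, so all functions and distributions below are symmetric within each species.

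The kernel $A$ is of *negative type* if $\sum_{a,b}c_ac_bA(z_a,z_b)\le0$ for every finite list of points and all real $c_a$ with $\sum_a c_a=0$. This holds in particular when $1-A$ is positive definite.

We consider three examples. In each, $\mu=\nu$ is uniform.

**(P)** The planar gas has $\Lambda=[0,1]^2$, $n=m$ and $A(x,y)=|x-y|^\beta$ with $\beta>0$. By scaling, the size of the square is irrelevant. See [10,17].

**(S)** The softened three-dimensional gas has $\Lambda=[0,L]^3$, $L\ge2$, $V=L^3$ and

$$
g(r)=\xi\,\frac{1-e^{-r}}{r}.
$$

This is the Deutsch potential [9] in units of the softening length, and $\xi>0$ is proportional to the inverse temperature. Some softening is necessary, since opposite point charges collapse in three dimensions.

**(T)** The periodic version of (S) lives on the torus of side $L\ge2$. It has $g(x)=\sum_k\hat g(k)e^{ik\cdot x}$, summed over $k\in(2\pi/L)\mathbb Z^3$, with

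$$
\hat g(k)=\frac{4\pi\xi}{V\max(|k|,2\pi/L)^2\,(1+|k|^2)}.
$$

The term $k=0$ is a constant and does not affect $\pi$.

Throughout, $C$ and $c$ are positive constants, which in (P) may depend on $\beta$.

In (P), Cauchy's identity gives $W_n=|\det(1/(x_i-y_k))|^\beta$, with the points regarded as complex numbers. For $\beta\le2$, expansion along the first row gives

$$
W_n\le n\sum_{k=1}^n|x_1-y_k|^{-\beta}\,W_{n-1}(z\setminus\{x_1,y_k\}). \tag{2}
$$

Hence $Z_n\le Cn^2Z_{n-1}$ for $\beta<2$, where $Z_0=1$. For $\beta\ge2$ the singularity at $x_1=y_1$ makes $Z_n$ infinite.

**Lemma 1.** *The kernel $A$ is of negative type in (P) if $\beta\le2$, in (S) if $\xi\le0.88$, and in (T) if $\xi\le\xi_0$, where $\xi_0>0$ is an absolute constant. In the last two cases $|g|\le C$, and $g$ varies by at most $Cr\log(e/r)$ over distances $r\le1$.*

*Proof.* Case (P) is Schoenberg's theorem [20].

In (S) we have $g(r)=\xi\,\mathbf E e^{-U_1r}$, and so $g(r)^j=\xi^j\,\mathbf E e^{-S_jr}$. Here $S_j=U_1+\dots+U_j$ is a sum of independent uniform variables on $[0,1]$. The Fourier transform of $e^{-u|x|}$ is $8\pi u/(u^2+|k|^2)^2$. By symmetry, and since $S_j\ge U_1$,

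$$
\mathbf E\frac{S_j}{(S_j^2+|k|^2)^2}=j\,\mathbf E\frac{U_1}{(S_j^2+|k|^2)^2}\le j\,\mathbf E\frac{U_1}{(U_1^2+|k|^2)^2}.
$$

Thus $0\le\widehat{g^j}\le j\xi^{j-1}\hat g$, and $\hat g$ is integrable. Expand $1-e^{-g}$ and discard the odd powers beyond the first. This shows that its transform is at least $(1-\sinh\xi)\hat g$, which is nonnegative for $\xi\le0.88$. The function $g$ is bounded and Lipschitz.

In (T), comparison with an integral gives $g(0)=\sum_k\hat g(k)\le C\xi$. It also gives $\sum_k\hat g(k)\min(2,|k|r)\le C\xi r\log(e/r)$, and these are the stated bounds on $g$. For any $p$ and $k$, one of $|p|$ and $|k-p|$ is at least $|k|/2$, and the corresponding coefficient is at most $16\hat g(k)$. Therefore $\hat g*\hat g\le32g(0)\hat g$, and by induction $0\le\widehat{g^j}\le(32g(0))^{j-1}\hat g$. So $1-e^{-g}$ has nonnegative Fourier coefficients when $\xi$ is small. ∎

From now on (P) includes the condition $\beta<2$, and (S) and (T) include the conditions of Lemma 1.

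### 2.2 Background on Rapid Mixing

The mixing time $\tau$ is the number of steps after which the chain is within variation distance $1/e$ of $\pi$ from every start. All our Metropolis chains hold with probability $1/2$.

For $f\ge0$ let $\operatorname{Ent}f=\mathbf E f\log f-\mathbf Ef\log\mathbf Ef$. If $f$ is the density of $p$ with respect to $\pi$, this is the relative entropy of $p$. For a $\sigma$-field $\mathcal G$ we have

$$
\operatorname{Ent}f=\mathbf E\operatorname{Ent}(f\mid\mathcal G)+\operatorname{Ent}\mathbf E[f\mid\mathcal G], \tag{3}
$$

$$
\mathbf E\operatorname{Ent}(f\mid\mathcal G)=\inf_\psi\mathbf E\,\Theta(f,\psi),\qquad \Theta(f,\psi)=f\log\frac f\psi-f+\psi\ge0. \tag{4}
$$

The infimum is over positive $\mathcal G$-measurable $\psi$, and for positive $f$ it is attained at $\psi=\mathbf E[f\mid\mathcal G]$.

A chain *contracts entropy at rate* $\gamma$ if each step multiplies the relative entropy by at most $1-\gamma$. By Pinsker's inequality, a start of relative entropy at most $K\ge1$ is then within distance $\epsilon$ of $\pi$ after $\lceil\gamma^{-1}\log(K/\epsilon^2)\rceil$ steps.

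We also use the following domination principle. Suppose that $P$ and $P'$ preserve $\pi$, that $P\ge\theta P'$ as kernels, and that $P'$ contracts entropy at rate $\gamma$. Then $P$ contracts entropy at rate $\theta\gamma$. Indeed, $P$ is a mixture of $P'$ and another kernel preserving $\pi$, and relative entropy is convex.

Lorentzian polynomials are a class of homogeneous polynomials with nonnegative coefficients. They coincide with the homogeneous strongly log-concave polynomials [6]. We need only the following facts.

**Theorem 1 (Brändén and Huh [6] for (a) and (b); Cryan, Guo and Mousa [8] for (c)).**

*(a) Let $F=\sum_{|S|=r}c_S\prod_{a\in S}w_a$, with $c_S>0$ for every $r$-subset $S$ of a finite set. Then $F$ is Lorentzian if $r=1$, or if each partial derivative of order $r-2$ is a quadratic form with at most one positive eigenvalue.*

*(b) Partial derivatives and linear substitutions with nonnegative coefficients preserve the Lorentzian property.*

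*(c) Let $S$ be a random $r$-set whose generating polynomial $\mathbf E\prod_{a\in S}w_a$ is Lorentzian. Let $S'$ be obtained by deleting a uniformly random element of $S$. Then $\operatorname{Ent}\mathbf E[f\mid S']\le(1-1/r)\operatorname{Ent}f$ for all $f=f(S)\ge0$.*

## 3 Two Particle Global Moves

In this section we prove the main inequality. The *pair chain* picks one positive and one negative charge uniformly at random. It then resamples their two positions from $\pi$, conditioned on all the other positions. Let $\mathcal G_{ik}$ be generated by all positions except $x_i$ and $y_k$.

**Theorem 2.** *Let $A$ be of negative type, let $n,m\ge1$, and let $\mu,\nu$ be arbitrary subject to the assumptions of Section 2.1. Then every $f\ge0$ of finite entropy satisfies*

$$
\operatorname{Ent}_\pi f\le\sum_{i=1}^n\sum_{k=1}^m\mathbf E\operatorname{Ent}(f\mid\mathcal G_{ik}). \tag{5}
$$

*Consequently the pair chain contracts entropy at rate $1/(nm)$.*

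We begin with finite systems. Let $E$ be a finite set. Let $A$ be a nonnegative symmetric matrix on $E$ that is of negative type and positive off the diagonal. Write $A(S)$ for the product of $A(a,b)$ over unordered pairs of distinct elements of $S$. For disjoint $S$ and $T$, write $A(S,T)=\prod_{a\in S,b\in T}A(a,b)$. The first lemma is a direct application of the criterion of [2,6].

**Lemma 2.** *For $1\le r\le|E|$, the polynomial $F_r(w)=\sum_{|S|=r}A(S)\prod_{a\in S}w_a$ is Lorentzian.*

*Proof.* Let $r\ge2$. Differentiating twice in one variable gives zero. So consider the derivative in the variables of a set $T$ of size $r-2$. Its Hessian is indexed by $E\setminus T$. It has zero diagonal and off-diagonal entries

$$
A(T)\,A(a,T)\,A(a,b)\,A(b,T).
$$

Replacing the diagonal of $A$ by zero preserves negative type. The resulting form is nonpositive on a hyperplane, so it has at most one positive eigenvalue. The same is true after the positive diagonal rescaling above. Apply Theorem 1(a). ∎

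Now split $E$ into disjoint sets $X$ and $Y$, with positive weights $\mu_a$ on $X$ and $\nu_b$ on $Y$. The *finite gas* is the distribution on pairs $S\subseteq X$, $T\subseteq Y$ with $|S|=n$ and $|T|=m$ that is proportional to

$$
\omega(S,T)=\frac{A(S)A(T)}{A(S,T)}\prod_{a\in S}\mu_a\prod_{b\in T}\nu_b .
$$

**Lemma 3.** *In the finite gas, the marginal law of $S$ has a Lorentzian generating polynomial.*

*Proof.* For every $e\in E$ put $d_e=\prod_{b\in Y\setminus\{e\}}A(e,b)$. The product $\prod_{b\in T}d_b$ counts each pair inside $T$ twice, and each pair between $T$ and $Y\setminus T$ once. Therefore $A(Y\setminus T)=A(Y)A(T)/\prod_{b\in T}d_b$, and

$$
A\big(S\cup(Y\setminus T)\big)=A(Y)\,\frac{\prod_{a\in S}d_a}{\prod_{b\in T}d_b}\cdot\frac{A(S)A(T)}{A(S,T)}. \tag{6}
$$

Take $r=n+|Y|-m$ in Lemma 2 and substitute

$$
w_a=\frac{\mu_a}{d_a}\,u_a\quad(a\in X),\qquad w_b=\frac{s}{\nu_bd_b}\quad(b\in Y),
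$$

where $s$ is a single new variable. Differentiate $|Y|-m$ times in $s$, and then set $s=0$. By Theorem 1(b) the result is Lorentzian.

The surviving terms come from the sets $S\cup(Y\setminus T)$ with $|S|=n$ and $|T|=m$. By (6), their sum is a positive constant times

$$
\sum_{|S|=n}\Big(\sum_{|T|=m}\omega(S,T)\Big)\prod_{a\in S}u_a .
$$

Up to normalization, this is the generating polynomial of $S$. ∎

*Proof of Theorem 2.* Consider first the finite gas. Obtain $S'$ and $T'$ by deleting independent uniform elements of $S$ and $T$. For $f=f(S,T)$, Lemma 3 and Theorem 1(c) give

$$
\operatorname{Ent}\mathbf E[f\mid S']\le\Big(1-\frac1n\Big)\operatorname{Ent}\mathbf E[f\mid S]\le\Big(1-\frac1n\Big)\operatorname{Ent}f .
$$

By (3), this says that $\operatorname{Ent}f\le n\,\mathbf E\operatorname{Ent}(f\mid S')$.

Given $S'$, the remaining particles form a finite gas on $X\setminus S'$ and $Y$. It has one positive charge and $m$ negative charges, with weights $\mu_aA(a,S')$ and $\nu_b/A(b,S')$. Apply the same argument to this gas, with the two signs exchanged. Together with (4), this gives

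$$
\operatorname{Ent}f\le nm\,\mathbf E\operatorname{Ent}(f\mid S',T')\le nm\,\mathbf E\,\Theta\big(f,\psi(S',T')\big) \tag{7}
$$

for every positive $\psi$.

The inequality between the outer terms of (7) persists if $A$ vanishes on some pairs inside $X$ or inside $Y$, provided the total weight is positive. To see this, apply it to $A+\delta$, which is again of negative type, and let $\delta\to0$.

Now let $\pi$ be as in (1), and suppose that $f$ is bounded above and away from zero. By symmetry, all the conditional expectations $\mathbf E[f\mid\mathcal G_{ik}]$ are given by one function $\psi$ of the remaining positions. We choose a version of $\psi$ with the same bounds as $f$.

Let $X$ and $Y$ index $R$ independent samples from $\mu$ and from $\nu$ respectively, and give all sites unit weight. In the resulting finite gas, the expectation of a bounded symmetric function $G$ is the ratio of the two-sample $U$-statistics with kernels $WG$ and $W$. A $U$-statistic with integrable kernel converges in $L^1$ to its mean as $R\to\infty$. (For a bounded kernel its variance is $O(1/R)$, and the general case follows by truncation.) Hence the ratio converges in probability to $\mathbf E_\pi G$.

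Apply this to $f$, to $f\log f$ and to $\frac1{nm}\sum_{i,k}\Theta(f,\mathbf E[f\mid\mathcal G_{ik}])$. In the limit, (7) becomes (5).

By (3), inequality (5) is equivalent to

$$
\frac1{nm}\sum_{i,k}\operatorname{Ent}\mathbf E[f\mid\mathcal G_{ik}]\le\Big(1-\frac1{nm}\Big)\operatorname{Ent}f. \tag{8}
$$

This extends to all $f$ of finite entropy, by truncating $f$ and using the lower semicontinuity of entropy on the left. One step of the pair chain replaces a density $f$ by the average of the functions $\mathbf E[f\mid\mathcal G_{ik}]$. Convexity and (8) therefore give the contraction. ∎

**Corollary 1.** *In (P), (S) and (T), with $n,m\ge1$, start the pair chain from independent uniform positions. It is within distance $\epsilon$ of $\pi$ after $O(nm\log(N/\epsilon))$ steps.*

*Proof.* The initial relative entropy is $\log Z-\int\log W\,d\mu^N$. This is $O(N^2)$, by (2) in case (P) and by the boundedness of $g$ in the other cases. ∎

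The constant in (5) cannot be improved when $n=m$. Take $\mu=\nu$ uniform on a very large finite set, with $A=1$ off the diagonal and $A=\delta$ on it. As $\delta\to0$, the gas consists of $n$ neutral molecules, typically on distinct sites. A given molecule moves only when both of its charges are picked, which has probability $1/n^2$.

## 4 Single Particle Global Moves

A step of the pair chain requires a sample from a two-particle conditional law. In this section we remove that requirement. The *global-move Metropolis chain* picks one of the $N$ particles uniformly. It draws a trial position from $\mu$ or $\nu$, according to the sign of the particle, and accepts with probability $\min(1,W(z')/W(z))$.

Let $h_j$ be the conditional density of particle $j$ given the others, taken with respect to its trial distribution. Let $\operatorname{Ent}_j$ and $\operatorname{Var}_j$ denote entropy and variance under this conditional law.

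**Theorem 3.** *In the setting of Theorem 2, suppose that $a_0\le A\le Da_0$ holds $\mu\otimes\nu$-almost everywhere for some $a_0>0$. Then*

$$
\operatorname{Ent}f\le DN\sum_{j=1}^N\mathbf E\operatorname{Ent}_jf . \tag{9}
$$

*If also $h_j\le H$ for all $j$ and all configurations of positive weight, then the global-move Metropolis chain contracts entropy at rate $1/(2DHN^2)$.*

*Proof.* We use the perturbation argument of Holley and Stroock [12]. Given $\mathcal G_{ik}$, the law $p$ of $(x_i,y_k)$ satisfies $bp_0\le p\le Dbp_0$ for some product probability measure $p_0$ and some $b>0$. By (4), $\operatorname{Ent}_pf\le Db\operatorname{Ent}_{p_0}f$.

Under $p_0$, the entropy is at most the sum of the two expected one-coordinate entropies. By (4) again, each of these is at most $1/b$ times its counterpart under $p$. Thus

$$
\mathbf E\operatorname{Ent}(f\mid\mathcal G_{ik})\le D\,\big(\mathbf E\operatorname{Ent}_{x_i}f+\mathbf E\operatorname{Ent}_{y_k}f\big).
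$$

Summing and using (5) gives (9).

By (3) and convexity, the chain that resamples one uniformly chosen particle from its conditional law contracts entropy at rate $1/(DN^2)$. The Metropolis acceptance probability for a move from $u$ to $u'$ satisfies

$$
\min\big(1,h_j(u')/h_j(u)\big)\ge h_j(u')/H.
$$

So the Metropolis kernel dominates $1/(2H)$ times the resampling kernel, and the domination principle applies. ∎

**Theorem 4.** *In (S) with $\xi\le0.88$ and in (T) with $\xi\le\xi_0$, for all $n,m\ge1$ and $L\ge2$, the global-move Metropolis chain has mixing time*

$$
\tau=O\big(VN^5\log^4(NV)\big).
$$

*Proof.* Lemma 1 gives $D\le C$. It also shows that $\log h_j$ varies by at most $C$ over distances $r=1/(N\log N)$. A ball of radius $r$ centered in $\Lambda$ has $\mu$-measure at least $cr^3/V$. Since $h_j$ integrates to one, we may take $H=CVN^3\log^3N$.

It remains to pass from a deterministic start to one of finite entropy. At each step, any given particle makes an accepted move with probability at least $1/(2HN)$. So by time $t_0=\lceil2HN\log(20N)\rceil$, every particle has moved with probability at least $19/20$.

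On this event, each particle sits at the trial position of its last accepted move. There are at most $t_0^N$ choices for the times of these moves, and trial positions drawn at distinct fixed times are independent and uniform. Hence the law at time $t_0$, conditioned on this event, has density at most $2t_0^N$ with respect to $\mu^N$.

The density of $\pi$ with respect to $\mu^N$ is at least $e^{-CN^2}$. The conditioned law therefore has relative entropy $O(N^2+N\log t_0)$, and Theorem 3 completes the proof. ∎

For point charges, $D$ and $H$ are infinite. Following [14], we then run the chain on a discretized configuration space. Divide $[0,1]^2$ into $M^2$ squares of side $a=1/M$. In each square, put a site for positive charges at offset $(a/4,a/4)$ from the lower left corner, and a site for negative charges at offset $(3a/4,3a/4)$. The *grid chain* is the global-move Metropolis chain with $A=|x-y|^\beta$ and with $\mu,\nu$ uniform on these two grids. To produce its output, replace each position by an independent uniform point of the same square.

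**Theorem 5.** *Fix $0<\beta<2$. For $n\ge1$ and $0<\epsilon<1/2$, let $M=\lceil C(n/\epsilon)^{8/(2-\beta)}\rceil$, with $C$ large enough. Start the grid chain from any configuration with distinct positions. After $O(M^4n^2\log M)$ steps, its output is within variation distance $\epsilon$ of the continuum gas (P).*

*Proof.* Opposite charges on the grids are at distance between $a/\sqrt2$ and $\sqrt2$. So Theorem 3 applies with $D=4M^2$ and $H=M^2$. Every start of positive weight has relative entropy $O(n^2\log M)$. Hence the grid chain is within $\epsilon/2$ of its stationary distribution after the stated number of steps.

In stationarity, the output has density $\widetilde W_n/\widetilde Z_n$, where $\widetilde W_n(z)$ is $W_n$ evaluated at the grid sites assigned to $z$. Its distance from (P) is at most

$$
e_n=\frac1{Z_n}\int|\widetilde W_n-W_n|\,dz .
$$

We bound $e_j$ for $j\le n$ by induction, starting from $e_0=0$.

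We first compare successive partition functions. Add a pair $(x,y)$ to a configuration $z$ of $j-1$ pairs. Then

$$
\log\frac{W_j}{W_{j-1}}=-\beta\log|x-y|+\beta\sum_lq_l\big(\log|x-z_l|-\log|y-z_l|\big).
$$

The sum integrates to zero over uniform $x$ and $y$. Since $|x-y|\le\sqrt2$, Jensen's inequality gives $Z_j\ge Z_{j-1}/2$.

Next let $r\le1$, and let $B$ be the set of configurations in which some two particles are within distance $r$. Consider the part of $B$ on which $x_1$ is within $r$ of a specified particle, and apply (2). In the $k$-th term, integrate over $y_k$ and $x_1$ first. This contributes at most $Cr^{2-\beta}$ if the specified particle is $y_k$, and at most $Cr^2$ otherwise. The remaining variables integrate to $Z_{j-1}$. The other close pairs are treated symmetrically, so

$$
\int_BW_j\le Cn^4r^{2-\beta}Z_{j-1}.
$$

The distance between two opposite charges is at most four times the distance between their grid sites. So (2) holds for $\widetilde W$ with an extra factor $16$, and the same argument gives

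$$
\int_B\widetilde W_j\le Cn^4r^{2-\beta}\widetilde Z_{j-1}.
$$

Finally, rounding to the grids changes each distance by at most $3a$. Outside $B$ we therefore have $|\widetilde W_j-W_j|\le Cn^2(a/r)W_j$, provided $n^2a/r$ is small. Since $\widetilde Z_{j-1}\le(1+e_{j-1})Z_{j-1}$, these estimates give

$$
e_j\le Cn^2a/r+Cn^4r^{2-\beta}(2+e_{j-1}).
$$

Take $r=c(\epsilon/n^4)^{1/(2-\beta)}$ with $c$ small. Our choice of $M$ makes $n^2a/r$ at most a small multiple of $\epsilon$. By induction, $e_j\le\epsilon/2$ for all $j\le n$. ∎

Each step of the grid chain evaluates $O(n)$ pair energies. The planar gas can thus be sampled in time polynomial in $n$ and $1/\epsilon$ at every temperature at which it exists.

## 5 Single Particle Local Moves

In this section the trial position is uniform in the unit ball around the chosen particle. A moving charge must now cross the electrostatic potential created by all the others. We show that in equilibrium this potential has only small barriers.

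**Theorem 6.** *Consider (T) with $\xi\le\xi_0$ and $n=m\ge1$, and let $0<\epsilon<1/2$. Suppose that the initial distribution has density at most $\kappa$ with respect to $\pi$. Then the local-move Metropolis chain is within distance $\epsilon$ of $\pi$ after*

$$
N^2L^2\exp\Big(C\sqrt{\log(NV\kappa/\epsilon)}\Big)
$$

*steps.*

*Proof.* Let $\Phi(u)=\sum_lq_l\,g(u-z_l)$. We bound its oscillation with the classical sine-Gordon representation [10]. Let $\chi$ be the centered Gaussian field with covariance $g$. For real $s$ and points $u,u'$,

$$
\mathbf E_\chi\,e^{i\sum_lq_l\chi(z_l)+is(\chi(u)-\chi(u'))}
=e^{-ng(0)}\,W(z)\,e^{-s(\Phi(u)-\Phi(u'))-s^2(g(0)-g(u-u'))}.
$$

Integrate over $z$. The left side becomes

$$
\mathbf E_\chi\Big[\,\Big|\int e^{i\chi}d\mu\Big|^{2n}e^{is(\chi(u)-\chi(u'))}\Big],
$$

whose modulus is at most its value at $s=0$. Hence $\mathbf E_\pi e^{-s(\Phi(u)-\Phi(u'))}\le e^{Cs^2}$.

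By Lemma 1, $\Phi$ varies by at most $C$ over distances $N^{-2}$. Removing one particle changes $\Phi$ by at most $C$. A union bound over a net of mesh $N^{-2}$ now gives, for $t\ge C$,

$$
\pi\big(\operatorname{osc}\log h_j>t\big)\le CVN^6e^{-ct^2}. \tag{10}
$$

Applying (9) to $1+\delta f$ and letting $\delta\to0$ gives $\operatorname{Var}f\le CN\sum_j\mathbf E\operatorname{Var}_jf$ for bounded $f$. Outside the event in (10) we have $e^{-t}\le h_j\le e^t$. The random walk on the torus with steps uniform in the unit ball has spectral gap at least $c/L^2$. Comparing with this walk bounds $\operatorname{Var}_jf$ by $CL^2e^{2t}$ times the Dirichlet form of the local Metropolis move of particle $j$. On the event in (10) we use $\operatorname{Var}_jf\le\kappa^2$, which holds whenever $0\le f\le\kappa$. For such $f$ we obtain

$$
\operatorname{Var}f\le\gamma^{-1}\mathcal E(f)+b,\qquad \gamma^{-1}=CN^2L^2e^{2t},\qquad b=CVN^8e^{-ct^2}\kappa^2,
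$$

where $\mathcal E$ is the Dirichlet form of the local-move chain $P$.

Since $P$ is lazy and reversible, $\operatorname{Var}Pf\le\operatorname{Var}f-\mathcal E(f)$. Also $P$ preserves the bounds $0\le f\le\kappa$. Starting from the initial density $f$, we get

$$
\operatorname{Var}P^kf\le(1-\gamma)^k\kappa^2+b.
$$

Choose $t=C\sqrt{\log(NV\kappa/\epsilon)}$, so that $b\le\epsilon^2$, and take $k=\lceil2\gamma^{-1}\log(\kappa/\epsilon)\rceil$. The variation distance is then at most $\frac12\sqrt{2\epsilon^2}\le\epsilon$. ∎

## 6 Hard-Core Ions on a Lattice

In this section we treat the lattice restricted primitive model [21], which has both a hard core and the exact Coulomb law. Let $\Lambda\subset\mathbb Z^3$ have $V\ge2$ sites. A configuration is a vector $\sigma\in\{-1,0,1\}^\Lambda$ with $\sum_x\sigma_x=0$, so each site holds at most one ion. With fugacity $\zeta>0$ and external field $\phi$,

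$$
\pi(\sigma)\propto\zeta^{\sum_x|\sigma_x|}\exp\Big(-\beta\sum_{\{x,y\}}\frac{\sigma_x\sigma_y}{|x-y|}+\sum_x\phi_x\sigma_x\Big).
$$

A trial move picks $(x,y)\in\Lambda^2$ uniformly and transfers one unit of charge from $x$ to $y$. It may move an ion, create a pair, or annihilate a pair. Trials that leave the configuration space are rejected, and the others are subjected to the Metropolis filter.

**Theorem 7.** *If $0<\beta\le1/4$ and $\zeta\le1/3$, then for every $\Lambda$ and $\phi$ this chain contracts entropy at rate $1/(8V^2)$. In particular, for fixed $\zeta$ and $\|\phi\|_\infty\le\mathrm{poly}(V)$, its mixing time is $O(V^2\log V)$.*

*Proof.* Give each site two slots. To a set $S$ of $V$ slots, associate the charges $\sigma_x=n_x-1$, where $n_x$ counts the slots of $S$ at $x$. Define $A$ on slots as follows:

- $A=e^{-\beta/|x-y|}$ between slots at distinct sites $x$ and $y$;
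- $A=4\zeta^2$ between the two slots of one site;
- $A=0$ on the diagonal.

Let $p(S)\propto A(S)\prod_{a\in S}w_a$, where both slots at $x$ have weight $w_x$. The on-site weights of $n_x=0,1,2$ are then $1$, $2w_x$ and $4\zeta^2w_x^2$. The sums of $n_xn_y/|x-y|$ and of $\sigma_x\sigma_y/|x-y|$ over pairs differ by an affine function of the $n_x$. So the $w_x$ can be chosen to make the image of $p$ equal to $\pi$.

We check that $A$ is of negative type. Let $c$ be a vector on slots with sum zero, and let $s_x$ be the sum of its two entries at $x$. Then

$$
\sum_{a,b}c_ac_bA(a,b)\le\sum_{x\ne y}s_xs_ye^{-\beta/|x-y|}+2\zeta^2\sum_xs_x^2. \tag{11}
$$

Put $g(r)=\beta(1-e^{-3r})/r$. This is a dilation of (S) with $\xi=3\beta\le3/4$, so Lemma 1 gives

$$
\sum_{x\neq y}s_xs_ye^{-g(|x-y|)}\le-e^{-3/4}\sum_xs_x^2 .
$$

Moreover $|e^{-\beta/r}-e^{-g(r)}|\le\beta e^{-3r}/r$, and

$$
\sum_{x\in\mathbb Z^3\setminus\{0\}}\frac{e^{-3|x|}}{|x|}\le6e^{-3}+\frac{12e^{-3\sqrt2}}{\sqrt2}+\frac{8e^{-3\sqrt3}}{\sqrt3}+\sum_{j\ge2}\frac{(24j^2+2)e^{-3j}}{j}<0.6 .
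$$

So the right side of (11) is at most $(-e^{-3/4}+0.15+2/9)\sum_xs_x^2\le0$.

Consider the walk that deletes a uniform slot of $S$ and then adds a slot according to the conditional law under $p$. By Lemma 2 and Theorem 1(b,c), it contracts entropy at rate $1/V$. It commutes with exchanging the two slots of any site, so it projects to a chain $P'$ on charge configurations with the same rate.

The stationary flow of the walk between adjacent sets $S_1$ and $S_2$ is at most $\min(p(S_1),p(S_2))/V$. A given transfer of charge can be realized from a given slot set in at most four ways. Thus, for $\sigma\ne\sigma'$ related by one transfer,

$$
\pi(\sigma)P'(\sigma,\sigma')\le\frac4V\min\big(\pi(\sigma),\pi(\sigma')\big).
$$

The corresponding Metropolis flow is $\min(\pi(\sigma),\pi(\sigma'))/(2V^2)$. The Metropolis chain is lazy, so it dominates $P'/(8V)$ on the diagonal as well. This gives the rate $1/(8V^2)$. Finally, every start has relative entropy $O(V^2+V\|\phi\|_\infty+V\log(1/\zeta))$. ∎

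## 7 Discussion and Conclusion

None of our arguments expands in the density or assumes screening. The long range of the interaction enters through the one-body factors $d_e$ in (6). These may be enormous, but Lorentzian polynomials are insensitive to positive rescalings of the variables. This is why Theorem 2 holds at every density and in every external potential.

The same feature limits the method. We have not treated ions with hard cores in the continuum. An exclusion between opposite charges becomes, under complementation, an infinitely strong attraction between a particle and the sea. Also, a result valid in all external potentials would include potentials that compress hard spheres to densities where they are expected to crystallize. A proof for that model will presumably have to use the rarity of large potentials, as we did in (10).

Several other questions remain. Identity (6) requires the two charges to have equal magnitude. In the plane, $|x-y|^\beta$ is not of negative type for $\beta>2$, so we say nothing about gases with a core between $\beta=2$ and the Kosterlitz–Thouless transition. Theorem 6 needs a warm start, and we do not know whether local moves mix rapidly from every configuration. Finally, although (5) is sharp in general, the exponents in Theorems 4 and 5 are surely not. For the softened gas at fixed density, we expect $O(N\log N)$ global moves to suffice.

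## References

1. Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong, *Fractionally log-concave and sector-stable polynomials: counting planar matchings and more.* 53rd ACM Symposium on Theory of Computing, 2021.
2. N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, *Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid.* 51st ACM Symposium on Theory of Computing, 2019.
3. R. Bauerschmidt and T. Bodineau, *Log-Sobolev inequality for the continuum sine-Gordon model.* Communications on Pure and Applied Mathematics, 74, 2021.
4. F. Bolley, D. Chafaï and J. Fontbona, *Dynamics of a planar Coulomb gas.* Annals of Applied Probability, 28, 2018.
5. A. Borodin, A. Okounkov and G. Olshanski, *Asymptotics of Plancherel measures for symmetric groups.* Journal of the American Mathematical Society, 13, 2000.
6. P. Brändén and J. Huh, *Lorentzian polynomials.* Annals of Mathematics, 192:821–891, 2020.
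7. X. Chen, Z. Chen, Z. Chen, Y. Yin and X. Zhang, *Rapid mixing on random regular graphs beyond uniqueness.* Preprint, 2025.
8. M. Cryan, H. Guo and G. Mousa, *Modified log-Sobolev inequalities for strongly log-concave distributions.* Annals of Probability, 49:506–525, 2021.
9. C. Deutsch, *Nodal expansion in a real matter plasma.* Physics Letters A, 60, 1977.
10. J. Fröhlich, *Classical and quantum statistical mechanics in one and two dimensions: two-component Yukawa and Coulomb systems.* Communications in Mathematical Physics, 47, 1976.
11. A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller, *Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps.* arXiv:2606.28009.
12. R. Holley and D. Stroock, *Logarithmic Sobolev inequalities and stochastic Ising models.* Journal of Statistical Physics, 46, 1987.
13. M. Jenssen, M. Michelen and M. Ravichandran, *Quasipolynomial-time algorithms for Gibbs point processes.* arXiv:2209.10453.
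14. R. Kannan, M.W. Mahoney and R. Montenegro, *Rapid mixing of several Markov chains for a hard-core model.* ISAAC 2003, LNCS 2906, pp. 663–675.
15. Y. Kondratiev, T. Kuna and N. Ohlerich, *Spectral gap for Glauber type dynamics for a special class of potentials.* Electronic Journal of Probability, 18, 2013.
16. A. Kuchukova, S.S. Vempala and D.J. Zhang, *Sampling sphere packings with continuum Glauber dynamics.* arXiv:2601.18748.
17. T. Leblé, S. Serfaty and O. Zeitouni, *Large deviations for the two-dimensional two-component plasma.* Communications in Mathematical Physics, 350, 2017.
18. S. Oveis Gharan and A. Rezaei, *A polynomial time MCMC method for sampling from continuous determinantal point processes.* 36th International Conference on Machine Learning, 2019.
19. F. Röhrle and M. Ulirsch, *Logarithmic concavity of bimatroids.* Preprint, 2024.
20. I.J. Schoenberg, *Metric spaces and positive definite functions.* Transactions of the American Mathematical Society, 44:522–536, 1938.
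21. A.Z. Panagiotopoulos and S.K. Kumar, *Large lattice discretization effects on the phase coexistence of ionic fluids.* Physical Review Letters, 83, 1999.
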